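# Concave Fixed Points in Quadratic Dynamic Programming

Claude

*Autonomous unpublished manuscript*

#### Abstract

We determine all real-valued concave solutions of the Bellman equation for a negative semidefinite quadratic return on $\mathbb R^n\times\mathbb R^n$ and a discount factor $\beta\in(0,1)$. They are all quadratic if and only if the linear dynamics along which the return vanishes has no eigenvalue in the annulus $\beta^{-1/2}<|\lambda|\le\beta^{-1}$ or on the real half-line $(\beta^{-1},+\infty)$. If $N$ is the number of non-positive quadratic solutions, then the number of non-positive concave solutions which are not quadratic is $0$, $N$ or the continuum. On non-positive concave functions the Bellman operator has a compact attractor, where its topological entropy is either zero or infinite. Each alternative is decided by a spectral criterion. The main tool is a representation of the solutions by Moreau envelopes.

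**Keywords**: dynamic programming, Bellman operator, concave function, Moreau envelope, invariant cone, topological entropy.

## 1 Introduction

We consider the infinite horizon problem

$$v(x_0)=\sup\sum_{t=0}^{+\infty}q(x_t,x_{t+1})\beta^t,\qquad x_t\in\mathbb R^n,\ x_0\text{ given},\tag{1}$$

where $\beta\in(0,1)$ and

$$q(x,y)=(x,y)'Q(x,y),\qquad Q=\begin{bmatrix}A&B\\B'&C\end{bmatrix}.$$

The symmetric matrix $Q$ is negative semidefinite and may be singular. The value function $v$ is a fixed point of the Bellman operator

$$(Tf)(x)=\sup_{y\in\mathbb R^n}\,[q(x,y)+\beta f(y)].\tag{2}$$

MONTRUCCHIO AND UBERTI [7] studied $T$ on concave quadratic forms. They proved that $v$ is such a form, observed that a singular $Q$ may produce other quadratic fixed points, and asked how many there can be.

However, $T$ also acts on concave functions, and a quadratic return does not force a concave fixed point to be quadratic. For $q(x,y)=-\frac12(x-\beta y)^2$, the function

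$$f(x)=\begin{cases}-\frac12(1-\beta)x^2,&|x|\le(1-\beta)^{-1},\\[2pt]-|x|+\frac12(1-\beta)^{-1},&|x|>(1-\beta)^{-1}\end{cases}\tag{3}$$

satisfies $Tf=f$. This leads to three questions.

1. For which $Q$ and $\beta$ is every concave fixed point of $T$ quadratic?
2. How many non-positive concave fixed points are there?
3. Which long-run behaviour can the process $f_{m+1}=Tf_m$ display on non-positive concave functions?

We answer them for every $Q$ and $\beta$ as above. The answers depend only on $\beta$ and on a linear map determined by the null-space of $Q$. The quadratic theory compares the moduli of its eigenvalues with $\beta^{-1/2}$. For concave functions a second threshold, $\beta^{-1}$, appears, and beyond it positive eigenvalues behave differently from all others.

The quadratic fixed points are classical: solutions of algebraic Riccati equations are indexed by invariant subspaces (WILLEMS [14], WIMMER [15]). We recover this description and claim no novelty for it. For wider classes of functions, BERTSEKAS [2] locates solutions of the Bellman equation between two extremal ones, and GOEBEL [6] uses duality to prove uniqueness of convex solutions in continuous time. A recent theory without contractivity is in PENG ET ALII [9]. Closest in spirit to our representation is the max-plus Martin boundary of AKIAN ET ALII [1], which describes solutions of undiscounted equations by data at infinity and includes a linear-quadratic example. To our knowledge, these works do not give a criterion for all concave solutions to be quadratic, a count of them, or a description of the dynamics of $T$.

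Two further ideas are borrowed. Power solutions of a homogeneous pricing equation are the intrinsic bubbles of FROOT AND OBSTFELD [5]. That rescaling can turn oscillations at infinity into complicated dynamics was shown for evolution equations by VÁZQUEZ AND ZUAZUA [12]. The chaos found below concerns the iteration of $T$, whereas that of BOLDRIN AND MONTRUCCHIO [4] concerns optimal paths.

Section 2 states the results. Theorem 1 is the representation, and Theorems 2, 3 and 4 answer the three questions. Section 3 adds linear terms to the return. All proofs are in Section 4.

## 2 Results

### 2.1 Notation

A symmetric matrix $H$ is identified with the form $H(x)=x'Hx$. Its null-space is $\mathcal N(H)$ and its pseudoinverse is $H^+$. A function is *quadratic* if it is a polynomial of degree at most two. Concave functions on $\mathbb R^n$ are understood to be real-valued, and their convergence is uniform on compact sets.

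For a finite-dimensional space $E$, $\mathrm{Conv}(E)$ is the set of lower semicontinuous convex functions $\varphi:E\to(-\infty,+\infty]$ which are not identically $+\infty$. The conjugate of $\varphi$ is $\varphi^*$. The indicator $\delta_K$ is $0$ on $K$ and $+\infty$ elsewhere. Infimal convolution is

$$(\varphi\,\square\,\psi)(\xi)=\inf_\eta\,[\varphi(\xi-\eta)+\psi(\eta)].$$

A sequence $(x_t)_{t\ge0}$ is a *free path* if $(x_t,x_{t+1})\in\mathcal N(Q)$ for all $t$, that is, if all its returns vanish. The initial states of free paths form the subspace $N_Q$ of [7]. Let $L_Q\subset N_Q$ be the set of states visited by free paths starting at $0$. By Lemma 6 below, $L_Q$ is a subspace and the rule

$$\Gamma[x]=[y]\quad\text{whenever }x,y\in N_Q\text{ and }(x,y)\in\mathcal N(Q)$$

defines a linear map $\Gamma$ of $N_Q/L_Q$. In control theory its eigenvalues are known as invariant zeros. If $C$ is nonsingular, they are the numbers $\lambda$ for which $Q\binom{w}{\lambda w}=0$ has a complex solution $w\neq0$.

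An eigenvalue is *explosive* if $\beta|\lambda|^2>1$. Let $E$ be the real spectral subspace of $\Gamma$ belonging to the explosive eigenvalues, and let $Z$ be the restriction of $\Gamma$ to $E$. Finally, put

$$\Theta\varphi=\beta\,\varphi\circ Z,\qquad \Omega_\beta=\{\lambda\in\mathbb C:\beta^{-1/2}<|\lambda|\le\beta^{-1}\}\cup(\beta^{-1},+\infty).$$

### 2.2 Main results: purely quadratic case

The first theorem reduces the Bellman equation to the linear equation $\Theta\varphi=\varphi$. This is the equation of a bubble: an asset which pays nothing and whose price grows by the factor $1/\beta$ along free paths.

**Theorem 1.** *There exist a linear map $\pi$ of $\mathbb R^n$ onto $E$ and a positive definite form $D$ on $E$ such that the functions*

$$f_\varphi(x)=v(x)-\min_{\xi\in E}\,[D(\pi x-\xi)+\varphi(\xi)],\qquad\varphi\in\mathrm{Conv}(E),\tag{4}$$

*have the following properties.*

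*i) Each $f_\varphi$ is concave, the map $\varphi\mapsto f_\varphi$ is one-to-one, and $Tf_\varphi=f_{\Theta\varphi}$. Moreover, $f_\varphi\le0$ if and only if $\varphi\ge0$.*

*ii) The concave fixed points of $T$ are exactly the functions $f_\varphi$ with $\Theta\varphi=\varphi$.*

*iii) The set $\mathcal A=\{f_\varphi:\varphi\ge0,\ \varphi(0)=0\}$ is compact, and $T$ is a homeomorphism of $\mathcal A$. For every concave $f\le0$, the sequence $T^mf$ is relatively compact and all its limit points belong to $\mathcal A$.*

The map $\pi$ and the form $D$ are constructed in Section 4.1. The choices $\varphi=0$ and $\varphi=\delta_{\{0\}}$ give the fixed points $v$ and $v-D\circ\pi$. Thus $v$ attracts every non-positive concave function if and only if $E=\{0\}$.

**Theorem 2.** *The following are equivalent:*

*i) every concave fixed point of $T$ is quadratic;*

*ii) every non-positive concave fixed point of $T$ is quadratic;*

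*iii) $\Gamma$ has no eigenvalue in $\Omega_\beta$.*

*When they hold, the concave fixed points are the forms $f_{\delta_L}$, where $L$ runs over the $Z$-invariant subspaces of $E$.*

Condition (iii) allows explosive eigenvalues, provided that they lie outside the circle of radius $1/\beta$ and are not positive. So $T$ may have many concave fixed points, all of them quadratic.

**Theorem 3.** *Let $N$ be the number of $Z$-invariant subspaces of $E$. Then $T$ has $N$ non-positive quadratic fixed points. The number of its other non-positive concave fixed points is:*

*i) zero, if $Z$ has no eigenvalue in $\Omega_\beta$;*

*ii) $N$, if $Z$ has an algebraically simple real eigenvalue $\lambda_1>1/\beta$, and every other eigenvalue of $Z$ has modulus greater than $\lambda_1$ and is not a positive real number;*

*iii) the continuum, in all remaining cases.*

*If the total number of non-positive concave fixed points is finite, it is at most $2^{n+1}$. This bound is attained for every $n$ and $\beta$.*

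Let $\sigma$ be the shift on $[0,1]^{\mathbb Z}$, given by $(\sigma\omega)_j=\omega_{j+1}$. For topological entropy we refer to WALTERS [13].

**Theorem 4.** *i) Suppose that $E=\{0\}$, or that $Z$ is diagonalizable over $\mathbb C$ and all its eigenvalues have the same modulus $r\ge1/\beta$. Then every orbit in $\mathcal A$ is asymptotic to a quasi-periodic orbit, and $T$ has zero entropy on $\mathcal A$.*

*ii) In all other cases, $\mathcal A$ contains a compact invariant set on which $T$ is topologically conjugate to the product of $\sigma$ with a rotation of a closed subgroup of the circle. In particular, $T$ has infinite entropy on $\mathcal A$. The subgroup can be taken trivial if $Z$ has an eigenvalue of modulus less than $1/\beta$.*

Here a quasi-periodic orbit is a continuous image of an orbit of a rotation of a compact abelian Lie group. The theorem concerns orbits in $\mathcal A$. We do not determine the basins of attraction of the individual fixed points.

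The example $q(x,y)=-\frac12(x-cy)^2$ of [7] illustrates these results, and we allow any $c\ne0$. Here $v=0$ and $\Gamma=1/c$. For $\beta>c^2$ we have $D(\xi)=\frac12\hat h\xi^2$ with $\hat h=1-c^2/\beta$, and the fixed points among quadratic forms are $0$ and $-\frac12\hat hx^2$. There are five regimes.

- If $\beta\le c^2$, the only concave fixed point is $0$.
- If $c^2<\beta<|c|$, there is a continuum of non-positive concave fixed points, and the iteration contains the full shift $\sigma$.
- If $\beta=|c|$, there is still a continuum, which includes (3) when $c=\beta$, but the entropy is zero.
- If $\beta>c>0$, there are exactly four non-positive concave fixed points: the two forms, $-\frac12\hat h\max(x,0)^2$ and $-\frac12\hat h\min(x,0)^2$.
- If $\beta>-c>0$, the two forms are the only concave fixed points.

Smoothness does not remove the new solutions. For $\beta=|c|^{4/3}$, take $\varphi(\xi)=|\xi|^{4/3}$. The conjugate of $-f_\varphi$ is a positive combination of $p^2$ and $p^4$, so this non-quadratic fixed point is real-analytic.

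The sign restriction in Theorem 3 is needed. For $\beta>c>0$, put $\alpha=\ln\beta/\ln c\in(0,1)$. The functions $\varphi(\xi)=-k\xi^\alpha$, with $k>0$ and domain $[0,+\infty)$, give a continuum of concave fixed points taking positive values.

## 3 Complete quadratic return

In this section $q(x,y)=(x,y)'Q(x,y)+a'x+b'y+k$. We write $T$ for its Bellman operator and $T_Q$ for that of its purely quadratic part. As in [7], we assume:

**A)** there is a point $\bar x$ such that $D_2q(\bar x,\bar x)+\beta D_1q(\bar x,\bar x)=0$, where $D_1q$ and $D_2q$ are the partial gradients.

Put $\bar p=D_1q(\bar x,\bar x)$ and

$$(Jg)(x)=g(x-\bar x)+\bar p'(x-\bar x)+\frac{q(\bar x,\bar x)}{1-\beta}.$$

Proposition 3 of [7] says that $J$ sends the quadratic forms fixed by $T_Q$ to fixed points of $T$. We can now say when these exhaust the concave fixed points.

**Proposition 5.** *Under (A), the concave fixed points of $T$ are the functions $Jf_\varphi$ with $\Theta\varphi=\varphi$, where $f_\varphi$ refers to $T_Q$. They are all quadratic if and only if $\Gamma$ has no eigenvalue in $\Omega_\beta$. In that case they are the images under $J$ of the concave quadratic forms fixed by $T_Q$.*

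## 4 Proofs

Until the proof of Proposition 5, the return is purely quadratic. We work with costs, and set $u=-q$ and $\hat TV=-T(-V)$.

From [7, Theorem 1] we use the following facts: $v=-P$ for a positive semidefinite form $P$, $\hat TP=P$, $\mathcal N(P)=N_Q$, and $\hat T^m0\to P$. We also use the fact that a positive semidefinite form attains its infimum on an affine subspace.

### 4.1 Algebraic properties

Put $R=-C+\beta P$ and $F=R^+B'$. Completing the square in $\hat TP=P$ gives

$$u(x,y)+\beta P(y)-P(x)=R(y-Fx).\tag{5}$$

Hence $\hat T(P+W)=P+T_0W$, where

$$(T_0W)(x)=\inf_y\,[R(y-Fx)+\beta W(y)].$$

**Lemma 6.** *The set $L_Q$ equals $\sum_{j=0}^{n-1}F^j\mathcal N(R)$. Both $L_Q$ and $N_Q$ are $F$-invariant, and $\Gamma$ is the map induced by $F$ on $N_Q/L_Q$. The explosive spectral subspace of the map induced by $F$ on $\mathbb R^n/L_Q$ is $E$.*

**Proof.** Let $x\in N_Q$. The left side of (5) vanishes exactly when $(x,y)\in\mathcal N(Q)$ and $y\in N_Q$. These vectors $y$ therefore form the set $Fx+\mathcal N(R)$. Together with the Cayley–Hamilton theorem, this proves the first two assertions.

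By (5), $\beta P(Fx)\le P(x)$ for all $x$. Since $P$ is definite on $\mathbb R^n/N_Q$, the map induced on this quotient has no explosive eigenvalue. The last assertion follows. ∎

Let $\pi$ be the quotient map onto $\mathbb R^n/L_Q$ followed by the spectral projection onto $E$, and let $M=\ker\pi$. Then

$$\pi F=Z\pi,\qquad\pi(N_Q)=E,\qquad\mathcal N(R)\subset L_Q\subset M,$$

and $F$ has no explosive eigenvalue on $M/L_Q$.

The form $S(\xi)=\min\{R(z):\pi z=\xi\}$ is positive definite on $E$, because $\mathcal N(R)\subset M$. For every function $w$ on $E$,

$$T_0(w\circ\pi)=(T_1w)\circ\pi,\qquad\text{where }T_1w=(S\,\square\,\beta w)\circ Z.\tag{6}$$

Choose coordinates in $E$. A positive definite form $D$ satisfies $T_1D=D$ if and only if

$$D^{-1}=Z^{-1}(S^{-1}+\beta^{-1}D^{-1})(Z')^{-1}.$$

The spectral radius of $\beta^{-1/2}Z^{-1}$ is less than one, so this equation has the unique solution

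$$D^{-1}=\sum_{t\ge0}\beta^{-t}Z^{-t-1}S^{-1}(Z')^{-t-1}.\tag{7}$$

This defines $D$.

The next lemma identifies $D\circ\pi$ with the least extra cost of reaching the origin. Its part concerning $M$ is a form of null controllability with vanishing energy (PRIOLA AND ZABCZYK [10]).

**Lemma 7.** *The forms*

$$\Delta_m(x)=\min\Big\{\sum_{t=0}^{m-1}\beta^tR(x_{t+1}-Fx_t):x_0=x,\ x_m=0\Big\},\qquad m\ge1,$$

*decrease to $D\circ\pi$.*

**Proof.** A path ending at $0$ can be prolonged by zeros, so $\Delta_m$ decreases to a positive semidefinite form $\Delta$. Since $\Delta_{m+1}=T_0\Delta_m$, interchanging infima gives $T_0\Delta=\Delta$. Put $M'=\mathcal N(\Delta)$.

If $x\in L_Q$, Lemma 6 provides $z_t\in\mathcal N(R)$ with $F^nx+\sum_{t<n}F^{n-1-t}z_t=0$. The path $x_{t+1}=Fx_t+z_t$ shows that $\Delta_n(x)=0$. Thus $L_Q\subset M'$.

If $x\in M'$, a minimizer $y$ in $(T_0\Delta)(x)$ satisfies $y\in M'$ and $y-Fx\in\mathcal N(R)\subset M'$. Hence $M'$ is $F$-invariant.

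If $x\notin M'$, then $0<\Delta(x)\le\beta\Delta(Fx)$. Taking $y=(1-s)Fx$ with small $s>0$ gives

$$\Delta(x)\le s^2R(Fx)+\beta(1-s)^2\Delta(Fx)<\beta\Delta(Fx).$$

So $\sqrt\beta F$ strictly expands the norm $\sqrt\Delta$ on $\mathbb R^n/M'$, and all eigenvalues of $F$ on this quotient are explosive. Consequently $M\subset M'$. By (6), $\Delta=\tilde D\circ\pi$ for a form $\tilde D$ with $T_1\tilde D=\tilde D$.

Finally, $D\circ\pi$ is fixed by $T_0$ and vanishes at $0$, so $D\circ\pi\le\Delta_m$ for all $m$. Thus $\tilde D\ge D$ is positive definite, and uniqueness in (7) gives $\tilde D=D$. ∎

### 4.2 Dynamic programming

Iterating the Bellman operator bounds the curvature of a convex function from both sides.

**Lemma 8.** *Let $V$ be convex, and suppose that all $V_m=\hat T^mV$, $m\ge0$, are real-valued. Suppose that a subsequence converges pointwise to a real-valued function $P+W$. Then $W$ and $D\circ\pi-W$ are convex. Moreover, there is a linear functional $\tau$ on $M$ such that*

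$$W(x+z)=W(x)+\tau(z),\qquad x\in\mathbb R^n,\ z\in M.\tag{8}$$

**Proof.** For $\mathbf x=(x_0,\dots,x_m)$ put $U(\mathbf x)=\sum_{t<m}\beta^tu(x_t,x_{t+1})$. Then

$$V_m(x_0)=\inf_{x_1,\dots,x_m}[U(\mathbf x)+\beta^mV(x_m)].$$

The quadratic form $U(\mathbf x)-(\hat T^m0)(x_0)$ is non-negative, hence convex. Partial minimization preserves convexity, so $V_m-\hat T^m0$ is convex. In the limit, $W$ is convex.

By (5), the minimum of $U(\mathbf h)$ over paths with $h_0=h$ and $h_m=0$ is $(P+\Delta_m)(h)$. For such paths, $\mathbf x+\mathbf h$ and $\mathbf x-\mathbf h$ both end at $x_m$, and

$$U(\mathbf x+\mathbf h)+U(\mathbf x-\mathbf h)=2U(\mathbf x)+2U(\mathbf h).$$

Taking infima gives

$$V_m(x+h)+V_m(x-h)-2V_m(x)\le2(P+\Delta_m)(h).$$

By Lemma 7, $D\circ\pi-W$ is midpoint convex. Being continuous, it is convex.

It follows that $W$ is affine on each translate of $M$. Its slope in a direction $z\in M$ is $\lim_{s\to+\infty}[W(x+sz)-W(x)]/s$. For a finite convex function this limit does not depend on $x$ [11, Theorem 8.5], which proves (8). ∎

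### 4.3 Moreau envelopes and invariant convex sets

We use the following theorem of MOREAU [8], for the Euclidean norm $\sqrt{2D}$.

**Theorem 9.** *Let $w:E\to\mathbb R$. The functions $w$ and $D-w$ are both convex if and only if $w=D\,\square\,\varphi$ for some $\varphi\in\mathrm{Conv}(E)$. The infimum is then attained, and $\varphi$ is uniquely determined by $\varphi^*=w^*-D^*$.*

A function is *partial quadratic* if it is quadratic on an affine subspace and $+\infty$ elsewhere.

**Lemma 10.** *The function $f_\varphi$ is quadratic if and only if $\varphi$ is partial quadratic. The non-negative partial quadratic solutions of $\Theta\varphi=\varphi$ in $\mathrm{Conv}(E)$ are the indicators of the $Z$-invariant subspaces.*

**Proof.** Conjugation preserves the class of convex partial quadratic functions [11, Section 12]. The first assertion therefore follows from $(D\,\square\,\varphi)^*=D^*+\varphi^*$.

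Every non-negative solution in $\mathrm{Conv}(E)$ vanishes at $0$. Indeed, if $\varphi(\xi)<+\infty$, then $Z^{-m}\xi\to0$ and $\varphi(Z^{-m}\xi)=\beta^m\varphi(\xi)\to0$.

If $\varphi$ is also partial quadratic, it is therefore a quadratic form on an invariant subspace $L$. For $\xi\in L$,

$$\varphi(\xi)=\beta^{-m}\varphi(Z^{-m}\xi)\le\text{const}\cdot\beta^{-m}|Z^{-m}\xi|^2\to0.$$

Thus $\varphi=\delta_L$. The converse is immediate. ∎

The role of the positive eigenvalues comes from the Perron–Frobenius theorem for cones (BIRKHOFF [3]). It states that if a linear map preserves a closed convex cone which is pointed and has nonempty interior, then its spectral radius is an eigenvalue.

**Lemma 11.** *Suppose that all eigenvalues of $Z$ have modulus greater than $1/\beta$. Let $\varphi\in\mathrm{Conv}(E)$ satisfy $\Theta\varphi=\varphi$. Then there are $Z$-invariant subspaces $E_0\subset E_1$ such that $\varphi$ is constant along $E_0$, its domain spans $E_1$, and one of the following holds:*

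*a) $E_0=E_1$ and $\varphi=\delta_{E_0}$;*

*b) $E_0\ne E_1$, and the spectral radius of the map induced by $Z$ on $E_1/E_0$ is an eigenvalue of that map.*

**Proof.** The epigraph $K$ of $\varphi$ is closed and convex. It satisfies $YK=K$, where $Y(\xi,s)=(Z\xi,s/\beta)$. Since $Y^{-m}\to0$, it contains the origin.

The largest subspace along which $K$ is translation invariant, and the span of $K$, are both $Y$-invariant. As $1/\beta$ is not an eigenvalue of $Z$, every $Y$-invariant subspace splits between the two factors of $E\times\mathbb R$. The set $K$ contains a vertical half-line but no vertical line. So these two subspaces have the form $E_0\times\{0\}$ and $E_1\times\mathbb R$.

If $E_0=E_1$, then $\varphi$ is a finite constant on $E_0$ and $+\infty$ elsewhere. The equation forces this constant to be zero.

Otherwise, pass to $(E_1/E_0)\times\mathbb R$. There $K$ has nonempty interior and contains no line. The closed cone generated by $K\times\{1\}$ is therefore pointed and has nonempty interior, and it is preserved by $Y\oplus1$. The spectral radius of $Y\oplus1$ is that of $Z$ on $E_1/E_0$. It exceeds both $1/\beta$ and $1$, so the Perron–Frobenius theorem gives (b). ∎

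### 4.4 Proofs of theorems

**Proof of Theorem 1.** (i) We have $-f_\varphi=P+(D\,\square\,\varphi)\circ\pi$, so concavity and injectivity follow from Theorem 9. Since $Z$ is invertible and $T_1D=D$,

$$T_1(D\,\square\,\varphi)=(S\,\square\,\beta D\,\square\,\beta\varphi)\circ Z=(T_1D)\,\square\,\Theta\varphi=D\,\square\,\Theta\varphi.$$

By (6), $Tf_\varphi=f_{\Theta\varphi}$. The assertion on signs follows from $\inf(D\,\square\,\varphi)=\inf\varphi$, because $P\ge0$, $P$ vanishes on $N_Q$, and $\pi(N_Q)=E$.

(ii) Let $P+W$ be a convex fixed point of $\hat T$. Then Lemma 8 applies, and $T_0W=W$. For $z\in M$ we have $Fz\in M$, so

$$W(x+z)=\inf_y\,[R(y-Fx)+\beta W(y+Fz)]=W(x)+\beta\tau(Fz).$$

Thus $\tau=\beta\,\tau\circ F$ on $M$.

For $z\in\mathcal N(R)$ and every real $s$,

$$W(0)\le\beta W(sz)=\beta W(0)+\beta s\,\tau(z),$$

whence $\tau(z)=0$. By Lemma 6, $\tau$ vanishes on $L_Q$. The spectral radius of $\beta F$ on $M/L_Q$ is at most $\sqrt\beta<1$, so $\tau=0$.

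Therefore $W=w\circ\pi$, with $w$ and $D-w$ convex. Theorem 9 gives $w=D\,\square\,\varphi$, and (i) gives $\Theta\varphi=\varphi$. The converse follows from (i).

(iii) By Theorem 9, $\mathcal A$ consists of the functions $v-w\circ\pi$ such that $w$ and $D-w$ are convex and $w\ge0=w(0)$. These conditions are preserved by limits, and they imply $0\le w\le D$. Hence $\mathcal A$ is compact [11, Theorem 10.9].

The infimum defining $(T_1w)(\xi)$ can be restricted to the compact set $\{\eta:S(Z\xi-\eta)\le S(Z\xi)\}$. So $T$ is continuous on $\mathcal A$. It is bijective by (i), and hence is a homeomorphism.

If $V\ge0$ is convex and real-valued, then for $m\ge1$

$$(\hat T^m0)(x)\le(\hat T^mV)(x)\le u(x,0)+\beta^mV(0).$$

The sequence $\hat T^mV$ is thus relatively compact, and every limit point $P+W$ satisfies $W\ge0=W(0)$. Non-negativity forces $\tau=0$ in (8). Lemma 8 now shows that $-(P+W)\in\mathcal A$. ∎

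In the next three proofs, an *eigenfunctional* for $\lambda$ is a nonzero real-linear map $\ell:E\to\mathbb C$ with $\ell\circ Z=\lambda\ell$. We take $\ell$ real when $\lambda$ is real. If $\lambda$ has a nontrivial Jordan block, there is a *chain* $\ell_1,\ell_2$ with

$$\ell_1\circ Z=\lambda\ell_1,\qquad\ell_2\circ Z=\lambda(\ell_2+\ell_1).$$

In each pair used below, the values of $\ell_1$ and $\ell_2$ can be prescribed independently.

**Proof of Theorem 2.** Suppose (iii). Then all eigenvalues of $Z$ have modulus greater than $1/\beta$, and none is positive. This excludes alternative (b) of Lemma 11. By Theorem 1, the concave fixed points are the functions $f_{\delta_L}$ with $L$ invariant, and these are quadratic forms. This proves (i) and the last assertion. Clearly (i) implies (ii).

Suppose that (iii) fails, and let $\ell$ be an eigenfunctional for some $\lambda\in\Omega_\beta$. If $|\lambda|\le1/\beta$, take

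$$\varphi=k|\ell|^\alpha,\qquad k>0,\qquad\alpha=\frac{\ln(1/\beta)}{\ln|\lambda|}\in[1,2).\tag{9}$$

If $\lambda>1/\beta$, take the indicator of $\{\ell\ge0\}$. In both cases $\varphi$ is a non-negative convex solution of $\Theta\varphi=\varphi$ which is not partial quadratic. By Lemma 10, (ii) fails. ∎

**Proof of Theorem 3.** The number of quadratic fixed points follows from Theorem 1 and Lemma 10. Case (i) is contained in Theorem 2.

In case (ii), let $e$ be an eigenvector for $\lambda_1$, and let $\varphi\ge0$ be a solution which is not the indicator of a subspace. Alternative (b) of Lemma 11 holds, so the spectral radius on $E_1/E_0$ is $\lambda_1$. All other eigenvalues have larger modulus, and $\lambda_1$ is simple. Hence $E_1=E_0\oplus\mathbb Re$.

Put $\psi(t)=\varphi(te)$. Convexity and $\psi(0)=0$ give

$$\lambda_1\psi(t)\le\psi(\lambda_1t)=\psi(t)/\beta.$$

Since $\lambda_1>1/\beta$, the only possible values of $\psi$ are $0$ and $+\infty$. Its zero set is a closed interval invariant under multiplication by $\lambda_1$, and it is not a subspace. Thus $\varphi$ is the indicator of $E_0+\mathbb R_+e$ or of $E_0-\mathbb R_+e$.

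Conversely, these indicators are distinct solutions as $E_0$ runs over the invariant subspaces not containing $e$. Each such $E_0$ also accounts for exactly two invariant subspaces, namely $E_0$ and $E_0\oplus\mathbb Re$. So there are $N$ non-quadratic solutions.

In case (iii), if some eigenvalue of $Z$ has modulus at most $1/\beta$, then (9) gives a continuum of solutions. Otherwise, let $\lambda_1$ be the largest positive eigenvalue. Since we are not in case (ii), one of two situations occurs.

- There is an eigenfunctional $\ell_1$ for $\lambda_1$ and an independent eigenfunctional $\ell_2$ for an eigenvalue $\lambda_2$ with $|\lambda_2|\le\lambda_1$. We then take
$$K_k=\{k|\ell_2|^a\le\ell_1\},\qquad a=\ln\lambda_1/\ln|\lambda_2|\ge1.$$
- There is a chain $\ell_1,\ell_2$ for $\lambda_1$. With $0\ln0=0$, we then take
$$K_k=\{\ell_1\ge0,\ \ \ell_1\ln\ell_1/\ln\lambda_1+k\ell_1\le\ell_2\}.$$

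For $k>0$ these sets are distinct, closed and convex. They satisfy $ZK_k=K_k$, and none is an affine subspace. Their indicators give a continuum of non-quadratic fixed points. There cannot be more, since concave functions are continuous.

Finally, $N$ is finite only if $Z$ is cyclic. It then equals the number of monic real divisors of the characteristic polynomial, so $N\le2^n$. The total $2^{n+1}$ is attained by

$$q(x,y)=-|y-Zx|^2,\qquad Z=\mathrm{diag}(r_1,-r_2,\dots,-r_n),$$

with $1/\beta<r_1<\dots<r_n$. ∎

**Proof of Theorem 4.** We first note that if $\varphi\ge0=\varphi(0)$, the infimum in $(D\,\square\,\varphi)(\xi)$ can be restricted to the compact set $\{\eta:D(\xi-\eta)\le D(\xi)\}$.

(i) The case $E=\{0\}$ is trivial. Otherwise $Z=rU$, and the closure $G$ of the powers of $U$ is a compact abelian group of matrices. Let $f_\varphi\in\mathcal A$, and put $\varphi_m(\xi)=\beta^m\varphi(r^m\xi)$. By convexity,

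$$\varphi_{m+1}(\xi)=\beta\varphi_m(r\xi)\ge\beta r\,\varphi_m(\xi)\ge\varphi_m(\xi).$$

Thus $\varphi_m$ increases to some $\varphi_\infty\in\mathrm{Conv}(E)$, with $\varphi_\infty(0)=0$ and $\beta\varphi_\infty(r\xi)=\varphi_\infty(\xi)$. Moreover,

$$\Theta^m\varphi=\varphi_m\circ U^m,\qquad\Theta^m\varphi_\infty=\varphi_\infty\circ U^m.$$

For $m\le\infty$ and $O\in G$, put

$$w_m(O,\xi)=\min_\eta\,[D(\xi-O^{-1}\eta)+\varphi_m(\eta)]=(D\,\square\,(\varphi_m\circ O))(\xi).$$

For bounded $\xi$, the minimum can be taken over one compact set, independent of $m$ and $O$. So each $w_m$ is continuous. By compactness and lower semicontinuity, $w_m$ increases to $w_\infty$. Dini's theorem makes this convergence uniform on compact subsets of $G\times E$. Hence $T^mf_\varphi-T^mf_{\varphi_\infty}\to0$.

The map $h(O)=f_{\varphi_\infty\circ O}$ is continuous and satisfies $Th(O)=h(OU)$. So the orbit of $f_{\varphi_\infty}$ is quasi-periodic, and all limit points of $T^mf_\varphi$ lie in $h(G)$.

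The support of an ergodic invariant measure is the set of limit points of one orbit. It therefore lies in a set $h(G)$, on which $T$ is a factor of a group rotation. Every ergodic measure thus has zero entropy, and the variational principle [13] completes the proof of (i).

(ii) We first encode sequences by convex functions of one variable. Fix $r>1$. Let either $\psi(t)=t^a$ and $\kappa=r^a$ with $a>1$, or $\psi(t)=t\ln t/\ln r$ and $\kappa=r$. Choose a nonzero smooth function $b\ge0$ with compact support in $(1,r)$ and $|b''|\le\min_{[1,r]}\psi''$. For $\omega\in[0,1]^{\mathbb Z}$ define

$$\psi_\omega(t)=\psi(t)+\sum_{j\in\mathbb Z}\omega_j\kappa^jb(r^{-j}t),\qquad t\ge0.$$

For $1\le t\le r$ we have

$$\psi_\omega''(r^jt)=\kappa^jr^{-2j}\big(\psi''(t)+\omega_jb''(t)\big)\ge0.$$

So $\psi_\omega$ is convex. It vanishes at $0$, it is jointly continuous in $(\omega,t)$, and it determines $\omega$. For the first choice of $\psi$ it is non-negative, hence non-decreasing. For the two choices we have, respectively,

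$$\psi_\omega(rt)=\kappa\,\psi_{\sigma\omega}(t),\qquad\psi_\omega(rt)=r\big(\psi_{\sigma\omega}(t)+t\big).\tag{10}$$

If the hypothesis of (i) fails, one of the following cases occurs.

*Case 1: an eigenvalue has modulus $r<1/\beta$.* Let $\ell$ be an eigenfunctional for it. Use the first choice of $\psi$ with $\kappa=1/\beta$, and put $\varphi_\omega=\psi_\omega(|\ell|)$. By (10), $\Theta\varphi_\omega=\varphi_{\sigma\omega}$. The map $\omega\mapsto f_{\varphi_\omega}$ is one-to-one, and it is continuous by the remark opening the proof.

*Case 2: two eigenvalues satisfy $|\lambda_1|>|\lambda_2|$.* Let $\ell_1,\ell_2$ be eigenfunctionals for them. Use the first choice with $r=|\lambda_2|$ and $\kappa=|\lambda_1|$. Put

$$K_{\omega,\zeta}=\{\psi_\omega(|\ell_2|)\le\operatorname{Re}(\zeta\ell_1)\}.$$

*Case 3: an eigenvalue $\lambda_1$ has a chain $\ell_1,\ell_2$.* Use the second choice with $r=|\lambda_1|$. Put

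$$K_{\omega,\zeta}=\{\operatorname{Re}(\zeta\ell_1)\ge0,\ \ \psi_\omega(\operatorname{Re}(\zeta\ell_1))\le\operatorname{Re}(\zeta\ell_2)\}.$$

In Cases 2 and 3, $\zeta$ runs over the closed subgroup of the circle generated by $\theta=\lambda_1/|\lambda_1|$. The sets $K_{\omega,\zeta}$ are closed and convex and contain $0$. By (10),

$$Z^{-1}K_{\omega,\zeta}=K_{\sigma\omega,\zeta\theta},$$

so $\Theta$ acts on their indicators as $(\omega,\zeta)\mapsto(\sigma\omega,\zeta\theta)$. The image $\ell_1(K_{\omega,\zeta})$ is a half-line or a half-plane which determines $\zeta$. The set $K_{\omega,\zeta}$ then determines $\psi_\omega$, and hence $\omega$.

Each set has the form $\{g_{\omega,\zeta}\le0\}$, where $g$ is jointly continuous, and it is the closure of $\{g_{\omega,\zeta}<0\}$. In Case 3 one takes $g=\max\{-s,\ \psi_\omega(|s|)-\operatorname{Re}(\zeta\ell_2)\}$ with $s=\operatorname{Re}(\zeta\ell_1)$. It follows that

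$$(D\,\square\,\delta_{K_{\omega,\zeta}})(\xi)=\min_{\eta\in K_{\omega,\zeta}}D(\xi-\eta)$$

is both lower and upper semicontinuous in $(\omega,\zeta)$. Pointwise convergence of finite convex functions is uniform on compact sets, so the corresponding element of $\mathcal A$ depends continuously on $(\omega,\zeta)$.

In all three cases we have a continuous one-to-one map of a compact space into $\mathcal A$, and this map is the required conjugacy. The shift $\sigma$ contains the full shift on any finite number of symbols, so its entropy is infinite. ∎

**Proof of Proposition 5.** By (A),

$$q(\bar x+\xi,\bar x+\eta)=(\xi,\eta)'Q(\xi,\eta)+\bar p'\xi-\beta\bar p'\eta+q(\bar x,\bar x).$$

Substitution in (2) gives $TJg=JT_Qg$ for every function $g$. The map $J$ is a bijection of the concave functions onto themselves, and also of the quadratic functions onto themselves. The result follows from Theorems 1 and 2. ∎

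## References

[1] AKIAN M., S. GAUBERT, C. WALSH, The max-plus Martin boundary, *Documenta Mathematica*, **14**, pp. 195-240, 2009.

[2] BERTSEKAS D. P., Stable optimal control and semicontractive dynamic programming, *SIAM Journal on Control and Optimization*, **56**, pp. 231-252, 2018.

[3] BIRKHOFF G., Linear transformations with invariant cones, *American Mathematical Monthly*, **74**, pp. 274-276, 1967.

[4] BOLDRIN M., L. MONTRUCCHIO, On the indeterminacy of capital accumulation paths, *Journal of Economic Theory*, **40**, pp. 26-39, 1986.

[5] FROOT K. A., M. OBSTFELD, Intrinsic bubbles: the case of stock prices, *American Economic Review*, **81**, pp. 1189-1214, 1991.

[6] GOEBEL R., Duality and uniqueness of convex solutions to stationary Hamilton-Jacobi equations, *Transactions of the American Mathematical Society*, **357**, pp. 2187-2203, 2005.

[7] MONTRUCCHIO L., M. UBERTI, Quadratic Dynamic Programming, presented at the Workshop MDEF2000, Urbino, 2000.

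[8] MOREAU J.-J., Proximité et dualité dans un espace hilbertien, *Bulletin de la Société Mathématique de France*, **93**, pp. 273-299, 1965.

[9] PENG C., J. STACHURSKI, J. YANG, Dynamic Programming without Contractivity, arXiv:2606.12777, 2026.

[10] PRIOLA E., J. ZABCZYK, Null controllability with vanishing energy, *SIAM Journal on Control and Optimization*, **42**, pp. 1013-1032, 2003.

[11] ROCKAFELLAR R. T., *Convex Analysis*, Princeton University Press, 1970.

[12] VÁZQUEZ J. L., E. ZUAZUA, Complexity of large time behaviour of evolution equations with bounded data, *Chinese Annals of Mathematics, Series B*, **23**, pp. 293-310, 2002.

[13] WALTERS P., *An Introduction to Ergodic Theory*, Springer, 1982.

[14] WILLEMS J. C., Least squares stationary optimal control and the algebraic Riccati equation, *IEEE Transactions on Automatic Control*, **16**, pp. 621-634, 1971.

[15] WIMMER H. K., The set of positive semidefinite solutions of the algebraic Riccati equation of discrete-time optimal control, *IEEE Transactions on Automatic Control*, **41**, pp. 660-671, 1996.
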